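# HOW MUCH NOISE CAN A SPARSE AUTOENCODER IGNORE, AND WHAT HAPPENS WHEN IT CANNOT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-layer sparse autoencoder (SAE) that pays a price $\beta$ per active latent is known to recover linearly independent signed features at unrestricted width as $\beta\to0$, provided its inputs are noiseless. We ask how much noise this guarantee survives when the noise is weak in each direction but occupies arbitrarily many directions. For Gaussian noise whose covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the answer depends on the Frobenius norm of $\Sigma$ and on
$$\Gamma=\max_m\Big(\log(m+1)\sum_{i\ge m}\lambda_i^2\Big)^{1/2}.$$
If $\|\Sigma\|_F=o(\beta)$ and $\limsup\Gamma/\beta<\sqrt2$, every near-optimal SAE has one latent per feature and asymptotically no other activity. The total noise energy may tend to infinity. If $\|\Sigma\|_F/\beta$ stays away from zero, or $\Gamma/\beta$ stays above a constant, the mean number of active latents diverges. That constant is exactly $\sqrt2$ for affine gates with unrestricted magnitudes, at most $2$ for JumpReLU, and at most $4$ for ReLU. Far beyond the threshold, noise orthogonal to the features removes their latents altogether. Near-optimal SAEs still reconstruct the features, but every latent's firing probability tends to zero.

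## 1 INTRODUCTION

SAEs decompose a hidden state into a few active latents, each of which is then interpreted as a feature (Bricken et al., 2023). This reading needs the objective to give each feature a latent and to spend no latents on variation that has no features. A wide SAE makes the second requirement difficult, because among enough directions some will align with any noise vector.

Anonymous (2027) prove that a count penalty meets both requirements on noiseless signed sources, at unrestricted width and for dependent strengths. They also show that under fixed full-dimensional noise the active count tends to the ambient dimension as the price vanishes. They leave the transition between these limits unlocated.

Two familiar scales suggest themselves. A single linear latent explains at most the largest noise eigenvalue. A latent selected freely from an unlimited dictionary explains almost the whole trace, since it can point along the input (Dorrell, 2026). For isotropic noise in $d$ dimensions these scales differ by a factor of $d$. We show that an affine gate lies between them, at $\sqrt{d\log d}$ times the variance, and we find the corresponding scale for every covariance.

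We make three contributions.

- **A noise budget for affine gates.** We bound the Gaussian energy explained per active latent, uniformly in width, dimension and decoder, with the best possible leading constant (Lemma 1).
- **A threshold for recovery.** Below it, every near-optimal SAE recovers the individual features and their count. Above it, every near-optimal SAE has diverging mean count (Theorem 2).
- **A failure caused by irrelevant directions.** Independent noise that leaves the strengths exactly computable can make every feature latent unprofitable (Theorem 3).

## 2 What is added to the source, and what recovery requires

### 2.1 Features in a weak Gaussian background

We use the source family of Anonymous (2027, Appendix F.2). Let $X_0=\sum_{i=1}^r x_iw_i$, where the $w_i$ are linearly independent unit vectors. The $2r$ features are $u=\pm w_i$, with strengths $\alpha_u=(\pm x_i)_+$. Write $S=\{u:\alpha_u>0\}$ and $\bar n=\mathbb E|S|$.

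We assume that $\mathbb E\|X_0\|^2<\infty$, and that $S=\varnothing$ and each singleton $S=\{u\}$ have positive probability. Given a nonempty $S$, the present strengths have a joint density. On each singleton this density is positive on some interval $(0,t_0)$.

The SAE observes
$$X=X_0+N,\qquad N\sim\mathcal N(0,\Sigma)\text{ independent of }X_0 .$$
The source is fixed, while $\Sigma$ and the ambient dimension may vary arbitrarily as $\beta\to0$. Throughout, we assume that no single noise direction is worth a latent:
$$\lambda_1=o(\beta). \tag{1}$$
The two spectral quantities are
$$F=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \Gamma=\max_{m\ge1}\Big(\log(m+1)\sum_{i\ge m}\lambda_i^2\Big)^{1/2}.$$
They satisfy $\lambda_1\le F\le\Gamma/\sqrt{\log2}$.

### 2.2 What the penalty charges

A code is $f(X)=b+\sum_{j=1}^K d_jg_j(X)$, with finite width $K$, a free bias and unit decoders. Row $j$ has an affine score $z_j=e_j^\top X-a_j$. Its response is positive when $z_j>0$ and zero otherwise. We consider three classes, distinguished by the response on the active set:

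- **ReLU:** $g_j=c_jz_j$ with $c_j>0$.
- **JumpReLU** (Rajamanoharan et al., 2024): $g_j=c_jz_j+c_j'$ with $c_j,c_j'>0$.
- **Free magnitude:** $g_j$ is any positive Borel function of $X$.

The third class contains the other two. Each is preserved by affine maps of the input and output, after rescaling responses and deleting rows with zero decoder.

Let $n_g$ count the active rows and put $k=\mathbb En_g$. The objective is
$$J_\beta=\tfrac12\mathbb E\|X-f(X)\|^2+\beta k .$$
Let $C_\beta$ be its infimum over all widths in the chosen class. A sequence is *near-optimal* if $J_\beta\le C_\beta+o(\beta)$. It *recovers* the source if $\mathbb E\big|n_g-|S|\big|\to0$ and there are distinct rows $j(u)$ with $d_{j(u)}\to u$ and $g_{j(u)}-\alpha_u\to0$ in probability. The unmatched rows then have vanishing mean count.

The generating code supplies a reference. Read both signs of each feature coordinate with the dual basis, and threshold at a level $a$ with $\sqrt{\lambda_1}\ll a\ll\sqrt\beta$. The squared error in the feature span is $O(a^2)$ and false firings have vanishing probability. In each class this gives
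$$J_\beta\le\tfrac12\operatorname{tr}\Sigma+\beta\bar n+o(\beta). \tag{2}$$

## 3 What determines the tolerable noise?

### 3.1 What one active latent can explain

**Lemma 1 (Noise budget).** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $\Sigma$ there is a function $\Lambda$ with*
$$0\le\Lambda\le(\sqrt2+\eta)\Gamma,\qquad \mathbb E\Lambda(N)\le C_\eta F,$$
*such that every free-magnitude code applied to $N$ satisfies*
$$\operatorname{tr}\Sigma-\mathbb E\|N-f(N)\|^2\le\mathbb E[\Lambda(N)\,n_g]+C_\eta F(k+1). \tag{3}$$

We call the left side the *explained energy*. To see the mechanism, take standard noise in $d$ dimensions. A gate firing at $t$ standard deviations can explain energy of about $t^2$. Its firing says nothing about the other $d-1$ coordinates, so its inputs have squared norm $d+t^2\pm O(\sqrt d)$.

Very selective gates therefore all fire on the same unusually long inputs. Those inputs carry total energy of about $d\,e^{-t^4/4d}$, which stops covering the price of one active latent near $t^2=\sqrt{2d\log d}$. Appendix C proves the lemma for a general spectrum, using a stopping rule over eigenvalue scales.

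### 3.2 Where recovery stops

Put $\gamma=\sqrt2$ for free magnitudes, $\gamma=2$ for JumpReLU and $\gamma=4$ for ReLU.

**Theorem 2 (Noise threshold).** *Assume* (1) *and fix one of the three classes.*

*(a) If $F=o(\beta)$ and $\limsup\Gamma/\beta<\sqrt2$, every sequence satisfying* (2) *recovers the source. In particular, every near-optimal sequence does. For ReLU and JumpReLU, the matched responses also converge in mean square.*

*(b) If $\liminf F/\beta>0$ or $\liminf\Gamma/\beta>\gamma$, every near-optimal sequence has $\mathbb En_g\to\infty$.*

For (a), Lemma 1 leaves each latent a net price of $\beta-\Lambda(N)/2$. This is positive on every input and close to $\beta$ on most, which forces the generating count. A feature could still be handled by different rows for different noise values. We exclude this by observing that the total firing probability of rarely active rows is convex in the signal, whereas the count must step from zero to one along a feature's ray (Appendix D).

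For (b), random sign vectors in the noise eigenbasis give profitable gates (Appendix E).

Table 1: **The scale $\Gamma$ for spectra $\lambda_i=\sigma^2i^{-a}$, $i\le d$, as $d\to\infty$.**

| Spectrum | $\Gamma$ | Recovery holds when |
|---|---|---|
| Isotropic, $a=0$ | $\sim\sigma^2\sqrt{d\log d}$ | $\sigma^2\le(1-\epsilon)\beta\sqrt{2/(d\log d)}$ |
| $a=1/2$ | $\sim\frac12\sigma^2\log d$ | $\sigma^2\le(1-\epsilon)2\sqrt2\,\beta/\log d$ |
| $a>1/2$ | $\asymp\sigma^2$ | $\sigma^2=o(\beta)$, in every dimension |

The first two conditions are sharp for free magnitudes, and within a factor of $\sqrt2$ for JumpReLU. The tolerated isotropic energy is about $\beta\sqrt{2d/\log d}$, which can exceed the signal energy by an unbounded factor.

### 3.3 What width and the noise law contribute

**Width.** A code with at most $K$ rows explains energy at most $C\lambda_1(k+1)\log(2K)$ (Appendix C.1). If $\lambda_1\log(2K)=o(\beta)$, this bound can replace (3) in Appendix D, and recovery follows. The failure in (b) therefore needs width exponential in $\beta/\lambda_1$. Part (a) says that below the threshold no width is harmful.

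**Noise law.** Covariance alone does not determine the tolerance. Let $N$ be uniform on $\{\pm\sigma\}^d$, orthogonal to the features, with $\sigma^2d=4\beta$ and $d\to\infty$. One ReLU row per vertex reconstructs $N$ with count one, so $C_\beta\le\beta(\bar n+1)$.

With probability tending to one, a recovering code outputs a vector in a fixed subspace of dimension at most $2r+1$. It therefore leaves noise energy $(4-o(1))\beta$ and costs at least $\beta(\bar n+2-o(1))$. Hence no near-optimal sequence recovers. Gaussian noise with the same covariance has $\Gamma=o(\beta)$, and every near-optimal sequence recovers.

## 4 What happens to the features far beyond the threshold?

Diverging activity leaves open whether the feature rows survive beside the noise rows. Independence and orthogonality suggest that the best SAE simply joins a feature code to a noise code. This is false.

**Theorem 3 (Orthogonal noise removes the feature latents).** *Let $X_0$ be bounded, and let $\Pi$ project onto the feature span. Let $N$ be isotropic with variance $\sigma^2$ in $d$ directions orthogonal to that span. Suppose*
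$$\sigma^2+\frac{\beta}{\sigma^2d^{1/5}}=o(\beta^{1+r/2}). \tag{4}$$
*In each of the three classes, every near-optimal sequence satisfies*
$$\mathbb E\|\Pi f(X)-X_0\|^2=o(\beta),\qquad \max_j\Pr(g_j>0)\to0 .$$

Condition (4) holds when $\sigma^{-1}$ and then $d$ are large enough powers of $1/\beta$. Every group with boundedly many rows is then silent on almost all occurrences of each feature. Its normalized squared contribution error is at least $1-o(1)$, although a one-layer encoder can compute every strength exactly.

The SAE is already paying for a code that reconstructs the noise accurately. The features can take the place of $r$ of its $d$ coordinates at a cost of $o(\beta)$, whereas dedicated rows cost $\beta\bar n$ (Appendix F).

## 5 Conclusion

A count penalty protects a one-layer SAE against Gaussian noise of unbounded total energy, at every width. The protection ends at a spectral scale that lies between the Frobenius norm and a logarithmic enlargement of it. Beyond that scale the objective buys noise latents, and with enough of them it stops buying feature latents. Whether a feature receives its own latent can thus depend on directions that are independent of it and orthogonal to it.

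## A Scope of the conclusions

All results concern the population objective and a fixed number of linearly independent features. We do not analyze training. The critical value of $\Gamma/\beta$ is determined exactly only for free magnitudes. We leave the range $[\sqrt2,2]$ undecided for JumpReLU and $[\sqrt2,4]$ undecided for ReLU. Condition (4) is sufficient and has not been optimized.

## B Relation to prior work

**Recovery guarantees.** The closest result is Theorem 3 of Anonymous (2027), which is the case $\Sigma=0$ of Theorem 2(a) for ReLU and JumpReLU. Lemma D.1 is their halfspace-depth argument, and the use of opposite singletons to remove cross-readings is also theirs. The cube example adapts their observation that affine gates can cut out small caps when inputs have constant norm. Gribonval et al. (2015) locate a local minimum near the generating dictionary under noise, at the generating width. Chen et al. (2026) analyze a training procedure, and Peng et al. (2026) study recovery by undersized dictionaries. Theorem 2 controls all near-optimal codes, with no bound on width or dimension.

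**Penalties that prevent fitting noise.** Selecting among $K$ fixed regressors calls for a price of order $\sigma^2\log K$ (Foster & George, 1994). Below a minimal penalty, the selected dimension explodes (Birgé & Massart, 2007). Theorem 2 is a minimal-penalty result in which affine gating keeps the required price finite as $K\to\infty$. The weighted sum over supports in Appendix C.1 is a standard device from this literature (Birgé & Massart, 2001).

**Random codes.** Our noise codes are related to sparse regression codes (Venkataramanan et al., 2014) and to randomly expanded, thresholded representations (Dasgupta & Tosh, 2020). Shevchenko et al. (2023) use Hermite expansions to study autoencoders on Gaussian inputs, as we do in Appendix F.1.

## C The noise budget

We use Lemma 1 of Laurent & Massart (2000). For independent standard normals $G_i$, weights $c_i\ge0$ not all zero, $D=\sum_ic_i(G_i^2-1)$ and $x>0$,
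$$\Pr\big(D\ge2\|c\|_2\sqrt x+2\|c\|_\infty x\big)\le e^{-x},\qquad \Pr\big(D\le-2\|c\|_2\sqrt x\big)\le e^{-x}. \tag{C.1}$$
Write $\Phi$ for the normal distribution function and $\bar\Phi=1-\Phi$.

Lemma 1 is trivial if $\Sigma=0$, so rescale to $\Gamma=1$. Choose $\delta\in(0,1/4)$ with $\sqrt2(1+4\delta)^2\le\sqrt2+\eta$. Constants $C$ in this appendix depend only on $\delta$.

Put $\mu_l=\lambda_1(1+\delta)^{-l}$ for $l\ge0$. Block $l$ is spanned by the eigenvectors with eigenvalues in $(\mu_{l+1},\mu_l]$, and has dimension $m_l$. All sums over $l$ run over nonempty blocks. We have
$$\sum_l\mu_l\le CF,\qquad\sum_lm_l\mu_l^2\le CF^2. \tag{C.2}$$
Let $N_l$ be the component of $N$ in block $l$, and let $G_l$ be its whitened version. Each score can be written as $\sum_lc_{jl}v_{jl}-a_j$, where $c_{jl}\ge0$ and $v_{jl}$ is the coordinate of $G_l$ along a fixed unit vector.

### C.1 The energy explained in one block

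Fix $l$. For a set $A$ of rows, let $P_A$ project onto the span of the block-$l$ components of $b$ and of the $d_j$ with $j\in A$. This span has dimension at most $|A|+1$, so
$$\mathbb E\exp\Big(\frac{1-\delta}{2\mu_l}\|P_AN_l\|^2\Big)\le\delta^{-(|A|+1)/2}.$$
Let $\pi_j$ be the probability that row $j$ fires, conditional on the other blocks. Define
$$M=e^{-\sum_j\pi_j}\sum_A\delta^{(|A|+1)/2}\Big(\prod_{j\in A}\pi_j\Big)\exp\Big(\frac{1-\delta}{2\mu_l}\|P_AN_l\|^2\Big).$$
Since $\prod_j(1+\pi_j)\le e^{\sum_j\pi_j}$, we have $\mathbb EM\le1$.

From now on $A$ is the actual active set. Keeping only its term and using $\log M\le M$ gives
$$\frac{1-\delta}{2\mu_l}\|P_AN_l\|^2\le M+\sum_j\pi_j+\frac{n_g+1}{2}\log\frac1\delta+\sum_{j\in A}\log\frac1{\pi_j}.$$
An active row stays active when $v_{jl}$ increases, so $\pi_j\ge\bar\Phi(v_{jl})$ for $j\in A$. Moreover $2\log(1/\bar\Phi(v))\le(1+\delta)v^2+C$ for all $v$. The block component $f_l$ lies in the range of $P_A$. Therefore
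$$\|N_l\|^2-\|N_l-f_l\|^2\le\|P_AN_l\|^2\le\mu_l\Big[(1+4\delta)\sum_{j\in A}v_{jl}^2+Y_l\Big], \tag{C.3}$$
where $Y_l\ge0$ and $\mathbb EY_l\le C(k+1)$.

Treating the whole space as one block, and replacing every $\pi_j$ by $1/K$, gives the width bound of Section 3.3.

### C.2 A stopping rule over eigenvalue scales

Set $L=\sqrt2(1+4\delta)$ and
$$D_l=\sum_{l'\ge l}\mu_{l'}\big(\|G_{l'}\|^2-m_{l'}\big).$$
Let $l_*$ be the first index with $D_l\le L$. It exists because $D_l=0$ after the last block. Define
$$\Lambda=(1+4\delta)(D_{l_*})_+ .$$
This function does not depend on the code and is at most $\sqrt2+\eta$. The $D_l$ are partial sums of independent centered variables, so Doob's inequality and (C.2) give $\mathbb E\Lambda\le CF$.

For row $j$, put $D_l^j=D_l-\sum_{l'\ge l}\mu_{l'}v_{jl'}^2$. These variables involve only Gaussian coordinates orthogonal to the $v_{jl}$. They are thus independent of whether row $j$ fires. Their means are at most $CF$ in absolute value, so Doob's inequality also gives $\mathbb E\max_l|D_l^j|\le CF$. On every input,
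$$\sum_{l\ge l_*}\mu_lv_{jl}^2\le(D_{l_*})_++\max_l|D_l^j| .$$

Apply (C.3) to the blocks $l\ge l_*$. In each earlier block $D_l>L$, and we bound the explained energy by $\|N_l\|^2$. Directions in the kernel of $\Sigma$ contribute nothing positive. Taking expectations,
$$\operatorname{tr}\Sigma-\mathbb E\|N-f\|^2\le\mathbb E[\Lambda n_g]+CF(k+1)+\sum_l\mathbb E\big[\|N_l\|^2\mathbf 1_{\{D_l>L\}}\big]. \tag{C.4}$$

### C.3 The energy before the stopping index

For $\mu_l<1$, split the eigenvalues at index $m=\lceil\mu_l^{-2(1-\delta)}\rceil$. Since $\Gamma=1$,
$$V_l:=\sum_{l'\ge l}m_{l'}\mu_{l'}^2\le(1+\delta)^2\sum_{\lambda_i\le\mu_l}\lambda_i^2\le(1+\delta)^2\Big(\mu_l^{2\delta}+\frac{1}{2(1-\delta)\log(1/\mu_l)}\Big).$$
Take $x=(1+\delta)\log(1/\mu_l)$. As $\mu_l\to0$, the resulting upper bound on $2\sqrt{V_lx}+2\mu_lx$ tends to $\sqrt2(1+\delta)^{3/2}(1-\delta)^{-1/2}$, which is less than $L$.

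By (C.1), $\Pr(D_l>L)\le\mu_l^{1+\delta}$ whenever $\mu_l$ is below a constant depending on $\delta$. Hence $\Pr(D_l>L)\le C\mu_l^{1+\delta}$ for every $l$.

The $L^{1+1/\delta}$ norm of $\|N_l\|^2$ is at most $Cm_l\mu_l$. By Hölder's inequality, the last sum in (C.4) is at most $C\sum_lm_l\mu_l^2\le CF^2\le CF$. This proves Lemma 1. □

## D Recovery below the threshold

### D.1 The noiseless count bound

**Lemma D.1** (Anonymous, 2027, Appendix F.1). *If free-magnitude codes applied to $X_0$ have bounded mean count and vanishing mean squared error, then $\mathbb E(|S|-n_g)_+\to0$.*

The cited statement is for affine-Jump responses. We repeat its proof because it uses only the gates.

*Proof.* Condition on a nonempty support $S$ of probability $p>0$. The conditional law has a density on a space of dimension $|S|$. Almost every point is interior to its convex support, and so has positive depth, meaning that the open halfspaces containing it have probability bounded below.

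A row that fires at a point of depth at least $\delta$ adds at least $p\delta$ to the mean count. Only boundedly many rows therefore fire on such points. Those points with $n_g<|S|$ are reconstructed in boundedly many affine spaces of dimension below $|S|$.

By absolute continuity, the $\epsilon$-neighborhoods of these spaces have uniformly small probability as $\epsilon\to0$. Markov's inequality controls the undercounted points outside the neighborhoods. Let the error, then $\epsilon$, then $\delta$ tend to zero. □

### D.2 The count converges

Let $W$ be a deterministic subspace with projection $P_W$. Conditional on $X_0$, the map $(I-P_W)(f-X_0)$ is a code for $N$. Its squared error is $\|(I-P_W)(X-f)\|^2+\|P_WN\|^2$, and $\mathbb E\|P_WN\|^2\le F\dim W$. Lemma 1 gives
$$J_\beta\ge\tfrac12\operatorname{tr}\Sigma+\tfrac12\mathbb E\|P_W(X-f)\|^2+\mathbb E\big[(\beta-\tfrac12\Lambda)n_g\big]-CF(k+1+\dim W). \tag{D.1}$$

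Assume the hypotheses of Theorem 2(a). For small fixed $\eta$, the weight $\psi=1-\Lambda/(2\beta)$ eventually lies in $[\psi_0,1]$ with $\psi_0>0$, and $\mathbb E\psi\to1$. Comparing (D.1) with (2) first gives $k=O(1)$. It then gives
$$\mathbb E[\psi n_g]\le\bar n+o(1),\qquad\mathbb E\|P_Wf-X_0\|^2\to0, \tag{D.2}$$
for any sequence of subspaces $W$ that contain the feature span and have bounded dimension.

Take $W$ to be the feature span and condition on $N$. Then $P_Wf$ is a code for $X_0$. Its conditional error vanishes in probability, and its conditional mean count is bounded in probability. Since $|S|\le r$, Lemma D.1 gives $\mathbb E(|S|-n_g)_+\to0$. Finally,
$$\psi_0\,\mathbb E(n_g-|S|)_+\le\mathbb E[\psi(n_g-|S|)]+\mathbb E(|S|-n_g)_+\le o(1).$$
Thus $\mathbb E\big|n_g-|S|\big|\to0$.

### D.3 Each feature has its own row

It suffices to find matched rows along a further subsequence of any given subsequence.

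**Rare rows cannot cover a ray.** Let $\varsigma_j^2=e_j^\top\Sigma e_j$. Given $X_0=x$, row $j$ fires with probability
$$p_j(x)=\Phi\big((e_j^\top x-a_j)/\varsigma_j\big),$$
read as $\mathbf 1\{e_j^\top x>a_j\}$ when $\varsigma_j=0$. This function is convex on $\{e_j^\top x\le a_j\}$ and exceeds $1/2$ elsewhere.

Put $\nu=\sum_jp_j$ and fix a feature $u$. Count convergence gives $\nu(0)\to0$. Along a subsequence it also gives $\nu(tu)\to1$ for almost every $t\in(0,t_0)$. Fix one such value $t_1$. Since $p_j(0)\le\nu(0)$, eventually every row has $0\le2\varsigma_j\le a_j$.

Eventually at most two rows satisfy $t_1e_j^\top u>a_j$. Rescale their scores so that $e_j^\top u=1$. All other $p_j(tu)$ are convex on $[0,t_1]$, so their sum is at most $\nu(0)+(t/t_1)\nu(t_1u)$.

For almost every $t<t_1/4$, one of the exceptional rows must therefore eventually have $p_j(tu)\ge1/3$. This forces $t\ge a_j-\varsigma_j\ge a_j/2$. Let $j(u)$ be the exceptional row with the smaller $a_j$. Since $t$ can be arbitrarily small,
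$$e_{j(u)}^\top u=1,\qquad a_{j(u)}\to0,\qquad\varsigma_{j(u)}\to0. \tag{D.3}$$
Given $S=\{u\}$, this row fires with probability tending to one. By count convergence it fires alone.

**The directions converge.** Apply (D.2) with $W$ spanned by the features, $b$ and the $d_{j(u)}$. Given $S=\varnothing$, we have $f=b$ with probability tending to one, so $b\to0$. Given $S=\{u\}$, it follows that $d_{j(u)}g_{j(u)}-\alpha_uu\to0$ in probability. Hence $d_{j(u)}\to u$, and the matched rows are eventually distinct.

**The strengths converge.** Let $u=sw_i$ with $s=\pm1$. Suppose that $|e_{j(u)}^\top w_l|$ stays away from zero along a subsequence, for some $l\ne i$. By (D.3), row $j(u)$ then fires with probability tending to one on one of the singletons $\pm w_l$. That singleton's own row also fires, contradicting count convergence. So all cross-readings vanish, and $z_{j(u)}-sx_i\to0$ in $L^2$.

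With probability tending to one, the rows $j(u)$ with $u\in S$ all fire and $n_g=|S|$. On that event
$$f=b+\sum_{u\in S}d_{j(u)}g_{j(u)}\in W.$$
By (D.2) and linear independence, $g_{j(u)}-\alpha_u\to0$ in probability.

For ReLU and JumpReLU, write $g_{j(u)}=(cz_{j(u)}+c')\mathbf 1\{z_{j(u)}>0\}$ with $c,c'\ge0$. Convergence on the singleton bounds $c$ and $c'$. Every limit point satisfies $c\alpha_u+c'=\alpha_u$ there, so $c\to1$ and $c'\to0$. The responses therefore converge in $L^2$. This proves Theorem 2(a). □

## E Codes that profit from noise

### E.1 Two responses at a high threshold

Let $v$ be standard normal and $q=\bar\Phi(t)$. For ReLU, use $h(v)=t(v-t)_+$ and $\omega=2$. For the other two classes, use $h(v)=(v/t)\mathbf 1\{v>t\}$ and $\omega=1$. Given $v>t$, the variable $t(v-t)$ has density proportional to $e^{-y-y^2/(2t^2)}$. As $t\to\infty$, therefore,
$$\mathbb Eh\sim q,\qquad\mathbb E[vh]\sim tq,\qquad\mathbb Eh^2\sim\omega q. \tag{E.1}$$
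For standard normals $v,v'$ with correlation $\rho$, and all large $t$,
$$\kappa(\rho):=\mathbb E[h(v)h(v')]\le Cq^2e^{t^2\rho_+}. \tag{E.2}$$

We check (E.2) in three ranges, using $q\asymp e^{-t^2/2}/t$.

- For $\rho\le0$, monotonicity of $h$ gives $\kappa\le(\mathbb Eh)^2$.
- For $\rho\ge3/4$, use $\kappa\le\mathbb Eh^2\le Cq$.
- For $0<\rho<3/4$, replace the Gaussian quadratic form by its tangent at $(t,t)$. The density at $(t+y,t+y')$ is then at most $C\exp(-t^2+\rho t^2-t(y+y')/2)$ for $y,y'\ge0$. Integrate using $h(t+y)\le1+ty$.

### E.2 Random sign gates

**Proposition E.1.** *Fix $k_0>0$, a class, and a sequence of nonzero covariances.*

*(i) If $F=o(\Gamma)$ and $0<a<2/\gamma$, there are codes for $N$ with mean count tending to $k_0$ and explained energy at least $(a-o(1))k_0\Gamma$.*

*(ii) If $\lambda_1=o(F)$, the same holds with $F$ in place of $\Gamma$, for every fixed $a>0$.*

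For free magnitudes $2/\gamma=\sqrt2$, so the constant in Lemma 1 cannot be lowered.

*Proof.* In (i), let $m$ attain the maximum defining $\Gamma$ and set $E=\omega a\Gamma$. In (ii), set $m=1$ and $E=\omega aF$. Work in the eigenbasis and discard the coordinates $i<m$. Put
$$T=\sum_{i\ge m}\lambda_i,\qquad H^2=\sum_{i\ge m}\lambda_i^2,\qquad t^2=\frac{ET}{H^2}\ge\frac E{\lambda_m}\to\infty .$$
Draw $K=\lceil k_0/q\rceil$ independent uniform sign vectors $\varepsilon_j$, and define
$$v_j=\frac{\varepsilon_j^\top N}{\sqrt T},\qquad y_j=\frac{t\,\Sigma\varepsilon_j}{\sqrt T},\qquad f=\frac1\omega\sum_jy_jh(v_j).$$
For every choice of signs, $v_j$ is standard normal, $\mathbb E[N\mid v_j]=v_jy_j/t$ and $\|y_j\|^2=E$. The mean count is $Kq\to k_0$.

The explained energy is $2\mathbb E\langle N,f\rangle-\mathbb E\|f\|^2$. By (E.1), its linear and diagonal terms sum to $(1+o(1))k_0E/\omega$, which is the claimed value. It remains to show that the off-diagonal terms of $\mathbb E\|f\|^2$ average to $o(E)$ over the signs. Some choice of signs then does at least as well as the average.

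**Interference between rows.** For two rows, let $\rho$ be the correlation of their scores and let $\rho'=\langle y_1,y_2\rangle/E$. Both are Rademacher sums, with coefficients $\lambda_i/T$ and $\lambda_i^2/H^2$ respectively. Each coefficient vector has norm at most $\lambda_m/H$. The coefficient vector of $t^2\rho$ has norm $E/H$.

For fixed $p>1$ and $s<\infty$, the subgaussian bound for Rademacher sums gives
$$\|\rho'\|_s\le C_s\lambda_m/H,\qquad\|e^{t^2\rho_+}\|_p\le2e^{pE^2/(2H^2)} .$$
By (E.2) and Hölder's inequality, the averaged off-diagonal terms are at most
$$CE\,\mathbb E\big[|\rho'|e^{t^2\rho_+}\big]\le CE\,\frac{\lambda_m}{H}\,e^{pE^2/(2H^2)}, \tag{E.3}$$
where $C$ depends on $k_0$ and $p$. In (ii), $E/H$ is constant and $\lambda_1/H\to0$, so this is $o(E)$.

In (i), $H^2\log(m+1)=\Gamma^2$ and $H\le F=o(\Gamma)$, so $m\to\infty$. Since $\lambda_m\le F/\sqrt m$, we have $\lambda_m/H\le m^{-1/2+o(1)}$. Thus (E.3) is at most
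$$E\,m^{-1/2+p(\omega a)^2/2+o(1)} .$$
For ReLU and JumpReLU, $\omega a<1$, and taking $p$ near one completes the proof.

**Free magnitudes reach $a<\sqrt2$.** In (i), fix a small $\delta>0$ and multiply every response by the indicator of
$$B=\{\|N\|^2\le T+(1+\delta)E\}.$$
Adding an arbitrarily small constant to this indicator restores positivity on the active sets.

Conditional on one or two scores, write $N=z+N^\circ$, where $z$ is the conditional mean. The centered Gaussian $N^\circ$ has covariance with operator norm at most $\lambda_m$, Frobenius norm at most $H=o(E)$, and trace in $[T-2\lambda_m,T]$.

Given that one row fires, $z=v_jy_j/t$ and $v_j/t\to1$ in every $L^s$. Hence $(\|N\|^2-T)/E\to1$ in conditional probability, and $\langle y_j,N\rangle h(v_j)/E\to1$ in conditional $L^2$. The truncation thus changes the linear term by $o(E)$, and it does not increase the diagonal term.

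Now condition on two scores above $t$, and suppose $|\rho|,|\rho'|\le\delta$. Gaussian regression gives $z=(c_1y_1+c_2y_2)/t$ with $c_1^2+c_2^2\ge2t^2/(1+\delta)^2$. Hence $\|z\|^2\ge2(1-3\delta)E$. The event $B$ then requires
$$2\langle z,N^\circ\rangle\le-\delta\|z\|^2\qquad\text{or}\qquad\|N^\circ\|^2\le T-(1-9\delta)E .$$
The first event has probability at most $\exp(-\delta^2\|z\|^2/(8\lambda_m))$, which decays faster than any power of $m$. By (C.1), the second eventually has probability at most
$$\exp\Big(-\frac{(1-10\delta)^2E^2}{4H^2}\Big)\le m^{-(1-10\delta)^2a^2/4}.$$

Let $\pi$ be the sum of these two bounds when $|\rho|,|\rho'|\le\delta$, and let $\pi=1$ otherwise. The latter case has probability at most $4\exp(-\delta^2H^2/(2\lambda_m^2))$, again smaller than any power of $m$. So $\|\pi\|_s\le m^{-(1-10\delta)^2a^2/4+o(1)}$ for each fixed $s$.

The truncation inserts a factor $\pi$ into the expectation in (E.3). Hölder's inequality now bounds the off-diagonal terms by
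$$E\,m^{-1/2+pa^2/2-(1-10\delta)^2a^2/4+o(1)} .$$
For $a<\sqrt2$, the exponent is negative when $p-1$ and $\delta$ are small. □

### E.3 The count diverges above the threshold

Under the hypotheses of Theorem 2(b), $\beta=O(\Gamma)$. Every subsequence has a further subsequence of one of two kinds:

1. $F=o(\Gamma)$ and $\liminf\Gamma/\beta>\gamma$.
2. $F\asymp\Gamma$, in which case $\beta=O(F)$ and $\lambda_1=o(F)$.

Project $N$ orthogonally to the feature span, and let $F',\Gamma'$ be the spectral quantities of the projection. By interlacing, its $i$th eigenvalue lies in $[\lambda_{i+r},\lambda_i]$. Since $\lambda_m^2\log(m+1)\le F^2$,
$$F^2-r\lambda_1^2\le F'^2\le F^2,\qquad\Gamma^2-rF^2\le\Gamma'^2\le\Gamma^2 .$$
Thus Proposition E.1(i) applies to the projected noise in the first case, with $\Gamma'\sim\Gamma$. Part (ii) applies in the second case, with $F'\sim F$.

Choose $a$ close to $2/\gamma$ in the first case and large in the second. Half the explained energy then exceeds the count cost by at least $(c-o(1))k_0\Gamma$, where $c>0$ does not depend on $k_0$. Append this code to the generating code, which acts in the orthogonal subspace. Since $k_0$ is arbitrary,
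$$\big(\tfrac12\operatorname{tr}\Sigma-C_\beta\big)/\Gamma\to\infty .$$
Taking $W=\{0\}$ in (D.1) gives $\frac12\operatorname{tr}\Sigma-J_\beta\le C\Gamma(k+1)$ for every code. Near-optimality therefore forces $k\to\infty$. This proves Theorem 2(b). □

## F Features carried by the noise code

Let $\mathcal C_d$ be the infimum of the objective on pure noise $\mathcal N(0,\sigma^2I_d)$ in the chosen class. Conditioning on $r$ coordinates, or leaving them unreconstructed, gives
$$\mathcal C_{d-r}\le\mathcal C_d\le\mathcal C_{d-r}+r\sigma^2/2. \tag{F.1}$$
Let $\epsilon$ denote the left side of (4). That condition implies $\sigma^2=o(\beta)$ and $d\to\infty$.

### F.1 The noise can be reconstructed cheaply

Let $G=N/\sigma$, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Take $h$ from Appendix E.1 with $t=d^{1/5}$. Its orthonormal Hermite coefficients $h_n$ satisfy $\kappa(\rho)=\sum_nh_n^2\rho^n$ and $h_1\sim tq$. Set
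$$\widehat G=\frac d{Kh_1}\sum_j\theta_jh(\theta_j^\top G).$$
Then $\mathbb E\langle G,\widehat G\rangle=d$. The overlap $\rho=\theta_1^\top\theta_2$ is symmetric with $\mathbb E\rho^2=1/d$. Averaging over directions gives
$$\mathbb E\|G-\widehat G\|^2\le\frac{d^2}{h_1^2}\Big(\frac{\mathbb Eh^2}K+\sum_{n\ge3}h_n^2\,\mathbb E|\rho|^{n+1}\Big).$$

Put $\bar\rho=\max(|\rho|,t^{-2})$, so that $|\rho|^{n+1}\le t^6\rho^4\bar\rho^{\,n}$ for $n\ge3$. By (E.2), the subgaussian bound for $\rho$, and $t^4\le d$, the sum is at most
$$Cq^2t^6\,\mathbb E\big[\rho^4e^{t^2|\rho|}\big]\le Cq^2t^6/d^2.$$
The error is therefore at most $C\big(d^2/(Kqt^2)+t^4\big)$. With $K=\lceil d^{4/5}/q\rceil$, the error and mean count are both $O(d^{4/5})$. Hence
$$\mathcal C_d\le C\beta d^{4/5}. \tag{F.2}$$

### F.2 The features replace a few noise coordinates

Take a noise code with objective at most $\mathcal C_d+\sigma^2$. Select the $r$ coordinates it reconstructs best, and write $y$ for their whitened values.

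Let $R(y)$ be the conditional whitened squared error on those coordinates. Let $\mathcal C_{d-r}+\Delta(y)$ be the conditional objective on the remaining coordinates, including the full count cost. Fixing $y$ gives a code of the same class in dimension $d-r$, so $\Delta(y)\ge0$ for every $y$. By (F.1) and (F.2), for standard normal $y$,
$$\mathbb E[R(y)+\Delta(y)]\le\frac{2r(\mathcal C_d+\sigma^2)}{d\sigma^2}+\Big(\frac r2+1\Big)\sigma^2\le C\epsilon .$$

We now build a code for $X$. Identify the feature span with $\mathbb R^r$, and let $\zeta$ be the actual whitened noise in the selected coordinates. Feed the noise code $y=X_0+\delta\zeta$, leaving its other inputs unchanged. Send its estimate of $y$ to the feature span, and leave $\zeta$ unreconstructed. These input and output maps are linear, so the new code belongs to the same class.

For $\delta^2\le1/2$, the density of $X_0+\delta\zeta$ relative to the standard normal law is at most $\delta^{-r}\exp(\sup\|X_0\|^2)$. Since $R$ and $\Delta$ are nonnegative, a change of measure gives
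$$C_\beta\le\mathcal C_{d-r}+r\sigma^2/2+r\delta^2+C\delta^{-r}\epsilon .$$
Choose $\delta^{r+2}=\epsilon$. Then $\delta^2=o(\beta)$ by (4), and
$$C_\beta\le\mathcal C_d+o(\beta). \tag{F.3}$$

### F.3 No frequent latent remains

Take any code for $X$ and any row $j$. Project the output onto the noise space, and then orthogonally to the noise-space component of $d_j$. Row $j$ now has zero decoder and can be deleted. The second projection increases the mean squared noise error by at most $\sigma^2$.

Conditional on $X_0$, the result is a code for pure noise, so its objective is at least $\mathcal C_d$. Therefore
$$J_\beta\ge\mathcal C_d-\tfrac12\sigma^2+\tfrac12\mathbb E\|\Pi f-X_0\|^2+\beta\Pr(g_j>0).$$
For a near-optimal sequence, (F.3) forces the last two terms to be $o(\beta)$, uniformly in $j$. This proves Theorem 3. □
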